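# Distance Correlation Coefficients for Sums with Random Elements in Common

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider two sums, of $m$ and $n\ge m$ independent and identically distributed random vectors in $\mathbb R^p$, which share $k$ terms. For normal, gamma, Poisson, or negative binomial terms, the pair has a Lancaster distribution with leading coefficient $\rho=k/\sqrt{mn}$. For arbitrary terms, $\rho$ is the maximal correlation. We ask how far the distance correlation can fall below $\rho$. Assuming only a finite mean, we prove that its supremum is $\rho$ and that its infimum is, within absolute constant factors,
$$\rho\,(m/n)^{1/6}\min(p,n/m)^{-5/24}.$$
Thus, for sums of equal length, the distance correlation is comparable to the fraction of shared terms, uniformly over all distributions and dimensions. Between one term and a sum of $n$ terms, its least value has order $n^{-2/3}$ in fixed dimension and $n^{-7/8}$ in unrestricted dimension.

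*Running head*: Distance Correlation and Overlapping Sums.

## 1. Introduction

Distance correlation, due to Székely, et al. [15, 16], is a measure of dependence which vanishes only under independence. Work on the population coefficient includes that of Lyons [13], on metric spaces; Dueck, et al. [5], on normal vectors; and Edelmann, et al. [9], on the distance variance.

We recall the definition. Let $|\cdot|$ be the Euclidean norm on $\mathbb R^p$, and put
$$w(ds)=\frac{ds}{\gamma_p|s|^{p+1}},\qquad \gamma_p=\frac{\pi^{(p+1)/2}}{\Gamma((p+1)/2)}.$$
Let $X,Y\in\mathbb R^p$ be integrable, with joint characteristic function $\psi_{X,Y}$ and marginal characteristic functions $\psi_X,\psi_Y$. The distance covariance $\mathcal V\ge0$ and the distance correlation $\mathcal R$ are given by
$$\mathcal V^2(X,Y)=\iint|\psi_{X,Y}(s,t)-\psi_X(s)\psi_Y(t)|^2\,w(ds)\,w(dt),\qquad
\mathcal R(X,Y)=\frac{\mathcal V(X,Y)}{\sqrt{\mathcal V(X,X)\mathcal V(Y,Y)}}.$$

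In general, the Pearson correlation says almost nothing about $\mathcal R$ [8]. For the bivariate normal distribution with correlation $\rho$, however, $0.89|\rho|\le\mathcal R\le|\rho|$ [16, Theorem 7]. Dueck, Edelmann, and Richards [6] expanded $\mathcal V^2$ in a series for the Lancaster distributions. As we show in Section 3, their series forces $\mathcal R$ to lie within a factor of two of the leading Lancaster coefficient in the classical families with equal margins.

A standard way to construct Lancaster distributions, due to Eagleson [7], is to form two sums with random elements in common. If the sums have $m$ and $n$ terms, of which $k$ are shared, the leading coefficient is $\rho=k/\sqrt{mn}$. The expansion in orthogonal polynomials requires special summands. Yet $\rho$ remains the maximal correlation for every distribution of the summands, as was shown by Dembo, et al. [4], Bryc, et al. [1], and Yu [17]. It is then natural to ask whether the closeness of $\mathcal R$ to $\rho$ also persists without the polynomials.

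In this paper, we answer that question for all $k,m,n,p$, up to absolute constants. The closeness persists, uniformly in the distribution and the dimension, when $m$ and $n$ are comparable. Otherwise it can fail, and the worst ratio $\mathcal R/\rho$ has order $(m/n)^{1/6}\min(p,n/m)^{-5/24}$.

The inequality $\mathcal R\le\rho$ is a routine consequence of the results on maximal correlation, so the substance lies in the infimum. The unshared terms act as independent noise. Such noise cannot increase distance covariance [15, 18], although it can increase distance correlation [2]. We need to limit how much it can decrease the distance covariance, and we know of no earlier distribution-free bound of that kind for sums.

Three devices in the proofs come from earlier work. We write the Euclidean distance as a mixture of Gaussian kernels, following Schoenberg [14]. We expand distances about their typical size, as is customary in high dimensions [19]. We also exploit the sensitivity of the distance variance to remote outliers, studied by Leyder, et al. [12].

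## 2. Sums with random elements in common

Let $\xi_1,\xi_2,\ldots$ be independent copies of a nondegenerate, integrable vector $\xi\in\mathbb R^p$ with characteristic function $\psi$. For integers $1\le k\le m\le n$, set
$$X=\xi_1+\cdots+\xi_m,\qquad Y=\xi_{m-k+1}+\cdots+\xi_{m-k+n},\qquad \rho=\frac{k}{\sqrt{mn}}.$$
By independence,
$$\psi_{X,Y}(s,t)-\psi_X(s)\psi_Y(t)=\psi(s)^{m-k}\psi(t)^{n-k}\{\psi(s+t)^k-\psi(s)^k\psi(t)^k\}.\tag{2.1}$$
The Dembo–Kagan–Shepp–Yu inequality states that, for square-integrable real variables $a(X)$ and $b(Y)$,
$$\operatorname{Cov}^2(a(X),b(Y))\le\rho^2\operatorname{Var}a(X)\operatorname{Var}b(Y).\tag{2.2}$$
For vector summands, see Chang and Chen [3, Corollary 1.7].

We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$, and $a\asymp b$ if also $b\lesssim a$. In particular, such constants do not depend on $p$. A prime on a random variable denotes an independent copy. The vectors $g,g'$ are standard normal and independent of everything else, and $G(z)=\exp(-|z|^2/2)$.

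The measure $w$ satisfies $\int(1-\cos\langle s,x\rangle)\,w(ds)=|x|$ [16, Lemma 1]. For $F\ge0$ and $b>0$,
$$\int F(bs)\,w(ds)=b\int F\,dw,\qquad \int F\,dw=\sqrt{2/\pi}\int_0^\infty \mathrm E\,F(g/r)\,dr.\tag{2.3}$$
Indeed, both measures in the second identity have densities proportional to $|s|^{-p-1}$, and the choice $F(s)=1-\cos\langle s,x\rangle$ determines the constant.

We also use the Hilbert space form of $\mathcal V$; cf. [13]. Define $\Phi(x)=\cos\langle\cdot,x\rangle+\sin\langle\cdot,x\rangle-1\in L^2(w)$, and write $\bar\Phi(X)=\Phi(X)-\mathrm E\Phi(X)$. Since odd functions integrate to zero,
$$\langle\Phi(x),\Phi(y)\rangle=|x|+|y|-|x-y|,\qquad \mathcal V(X,Y)=\|\mathrm E\,\bar\Phi(X)\otimes\bar\Phi(Y)\|.$$
Hence, with $K_X=\langle\bar\Phi(X),\bar\Phi(X')\rangle$,
$$\mathcal V^2(X,Y)=\mathrm E\,K_XK_Y.\tag{2.4}$$

For a square-integrable random element $U$ of a real Hilbert space, put
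$$[\![U]\!]=\|\mathrm E\,U\otimes U\|^{1/2}=(\mathrm E\langle U,U'\rangle^2)^{1/4}.$$
The Cauchy–Schwarz and triangle inequalities give, for any event $A$,
$$\begin{gathered}\|\mathrm E\,U_1\otimes U_2\|\le[\![U_1]\!]\,[\![U_2]\!],\qquad [\![U_1+U_2]\!]\le[\![U_1]\!]+[\![U_2]\!],\\
[\![1_AU]\!]^2\le[\![U]\!]^2\le[\![1_AU]\!]^2+[\![1_{A^c}U]\!]^2.\end{gathered}\tag{2.5}$$

## 3. The classical Lancaster examples

In this section only, $X$ and $Y$ are any real variables with a common normal, gamma, Poisson, or negative binomial margin. Let $P_j$ be the orthonormal polynomials of that margin. The pair has a Lancaster distribution [10, 11] if $\mathrm E P_j(X)P_l(Y)=\rho_j\delta_{jl}$ for all $j,l$.

The next result covers the sequences $\rho_j=\lambda^j$, $0\le\lambda\le1$, treated in [6], and also Eagleson's sums with $m=n$. It motivates the main theorem but is not used in its proof.

**Proposition 3.1.** *If $0\le\rho_j\le\rho_1$ for all $j\ge1$, then $\rho_1/2\le\mathcal R(X,Y)\le\rho_1$.*

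*Proof.* As in [6], let $\mathcal P_j(s)=\mathrm E\,e^{isX}P_j(X)$ and $\mathcal A_{j,l}=\int\mathcal P_j(s)\mathcal P_l(-s)s^{-2}ds$. The numbers $\mathcal A_{j,l}/\pi$, $j,l\ge1$, are the coefficients of $K_X$ in the basis $P_j\otimes P_l$. So (2.4) becomes the series of [6, Theorem 4.1]:
$$\pi^2\mathcal V^2(X,Y)=\sum_{j,l\ge1}\rho_j\rho_l\mathcal A_{j,l}^2,\qquad \pi^2\mathcal V^2(X,X)=\sum_{j,l\ge1}\mathcal A_{j,l}^2.$$
This gives the upper bound, and also $\pi\mathcal V(X,Y)\ge\rho_1\mathcal A_{1,1}$. Since $\mathcal V(X,X)\le\mathrm E\|\bar\Phi(X)\|^2=\mathrm E|X-X'|$, it suffices to prove that $\pi\mathrm E|X-X'|\le2\mathcal A_{1,1}$.

The formulas in [6, Section 5] show that $|\psi_X|^2=\varphi(y)$ and $|\mathcal P_1|^2=-y\varphi'(y)$, with $y$ and $\varphi$ as follows. For the normal and gamma margins, $y=s^2$, and $\varphi(y)$ is $e^{-y}$ or $(1+y)^{-\alpha}$. Integration by parts gives
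$$\pi\mathrm E|X-X'|=\int(1-\varphi(s^2))s^{-2}ds=2\mathcal A_{1,1}.$$
For the Poisson and negative binomial margins, $y=4\sin^2(s/2)$, and $\varphi(y)$ is $e^{-ay}$ or $(1+cy/(1-c)^2)^{-\beta}$. Using $\sum_{j\in\mathbb Z}(s+2\pi j)^{-2}=1/y$ and integrating by parts, we get
$$\pi\mathrm E|X-X'|=\int_{-\pi}^\pi\frac{1-\varphi(y)}y\,ds=\frac12\int_{-\pi}^\pi|\mathcal P_1|^2\cot^2\frac s2\,ds\le2\int_{-\pi}^\pi\frac{|\mathcal P_1|^2}{y}\,ds=2\mathcal A_{1,1}.\qquad\square$$

## 4. Distance correlation coefficients for general summands

We return to the sums of Section 2. For $N\ge1$, define
$$\theta(N,p)=N^{-2/3}\min(p,N)^{-5/6}.$$

**Theorem 4.1.** *For all $p\ge1$ and $1\le k\le m\le n$,*
$$\sup_\xi\mathcal R(X,Y)=\rho,\qquad \inf_\xi\mathcal R(X,Y)\asymp\rho\,\theta(n/m,p)^{1/4}=\frac{k}{\sqrt{mn}}\Big(\frac mn\Big)^{1/6}\min\Big(p,\frac nm\Big)^{-5/24}.$$
*Here $\xi$ ranges over all nondegenerate, integrable vectors in $\mathbb R^p$. The same statements hold if $\xi$ is required to be infinitely divisible with moments of all orders.*

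The lower bound will be reduced to an inequality for a single nondegenerate, integrable vector $S\in\mathbb R^p$. Let $S_1,\ldots,S_4$ be independent copies of $S$, and put $Z=S_1-S_2$ and $Z'=S_3-S_4$. Then $Z$ has characteristic function $f=|\psi_S|^2$. For $r>0$, define
$$\begin{gathered}T(r)=\mathrm P(|Z|>r),\qquad \Lambda(r)=\mathrm E(1\wedge|Z|^2/r^2),\qquad q(r)=\operatorname{Var}(1\wedge|Z|^2/r^2),\\
\ell(r)=r^{-2}\|\mathrm E[Z\otimes Z;|Z|\le r]\|,\qquad h(r)=\ell(r)+q(r).\end{gathered}$$
The functions $r^2\ell(r)$ and $r^4q(r)$ are nondecreasing, so
$$h(r)\le16h(u)\qquad(r\le u\le2r).\tag{4.1}$$
If $\Lambda(r)\le1/8$, then
$$T(r)\le T(r/2)\le64q(r),\qquad \tfrac12h(r)\le\Lambda(r)\le\sqrt p\,\ell(r)+T(r)\lesssim\sqrt p\,h(r).\tag{4.2}$$
Here we used Chebyshev's inequality and compared the trace of a positive semidefinite matrix with its Hilbert–Schmidt norm.

### 4.1 An estimate involving two scales

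The powers of $\psi$ in (2.1) are bounded away from zero only on certain sets of frequencies. The first lemma shows that such sets suffice to detect $h$.

**Lemma 4.2.** *There is an absolute constant $\varepsilon\in(0,1/1200]$ with the following property. Let $\Omega,\Omega'\subset\mathbb R^p$ be symmetric Borel sets of standard normal probability at least $1-4\varepsilon$, and define $H\ge0$ by*
$$H(r,R)^2=\mathrm E\,1_\Omega(g)1_{\Omega'}(g')\{f(g/r+g'/R)-f(g/r)f(g'/R)\}^2.$$
*If $\Lambda(r)\le\varepsilon$, then*
$$h(r)\lesssim(R/r)^2H(r,R)\qquad(R\ge r),\tag{4.3}$$
$$h(r)\lesssim\sqrt p\,R\int_r^RH(u,R)\,\frac{du}{u^2}\qquad(R\ge2r).\tag{4.4}$$

*Proof.* Until the last step we rescale so that $r=1$, put $\delta=1/R\le1$, and omit the arguments of $H,\ell,q$. Norms of functions of $g,g'$ are $L^2$ norms, and $\mathrm E_Z$ averages over $Z,Z'$ only. No implied constant depends on $\varepsilon$ before it is fixed in Step 2. Write
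$$I=1_\Omega(g)1_{\Omega'}(g'),\quad D=\{|Z|\le1,|Z'|\le1\},\quad v=\langle Z,Z'\rangle,\quad \eta=\mathrm E[1\wedge\delta^2|Z|^2;|Z|>1].$$
Thus $\ell^2=\mathrm E[v^2;D]$.

We have $f(g+\delta g')-f(g)f(\delta g')=F_e-F_o$, where
$$F_e=\operatorname{Cov}_Z(\cos\langle g,Z\rangle,\cos\langle g',\delta Z\rangle),\qquad F_o=\mathrm E_Z\sin\langle g,Z\rangle\sin\langle g',\delta Z\rangle.$$
These are even and odd in $g$, respectively, so $H^2=\|IF_e\|^2+\|IF_o\|^2$.

We shall use the Gaussian identities $\mathrm E\,g\sin\langle g,z\rangle=G(z)z$ and
$$\begin{aligned}\mathrm E\sin\langle g,z\rangle\sin\langle g,z'\rangle&=G(z)G(z')\sinh\langle z,z'\rangle,\\
\mathrm E\cos\langle g,z\rangle\cos\langle g,z'\rangle&=G(z)G(z')\cosh\langle z,z'\rangle.\end{aligned}$$
Also, since $\mathrm E\langle g,z\rangle^4=3|z|^4$,
$$\mathrm E\,1_\Omega(g)\langle g,z\rangle^2\ge(1-\sqrt{12\varepsilon})|z|^2\ge0.9|z|^2,\qquad \|1-\cos\langle g,z\rangle\|\le2(1\wedge|z|^2).\tag{4.5}$$
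The first inequality holds for $\Omega'$ as well.

*Step 1: the odd part.* Let $F_o^0$ be the contribution of $\{|Z|\le1\}$ to $F_o$. Its orthogonal projection onto the bilinear forms in $(g,g')$ is
$$L=\delta\,\mathrm E_Z[G(Z)G(\delta Z)\langle g,Z\rangle\langle g',Z\rangle;|Z|\le1].$$
Put $W=G(Z)G(\delta Z)G(Z')G(\delta Z')$, which lies in $[e^{-2},1]$ on $D$. Then
$$\|F_o^0\|^2=\mathrm E[W\sinh v\,\sinh(\delta^2v);D],\qquad \|L\|^2=\delta^2\mathrm E[Wv^2;D]\ge e^{-2}\delta^2\ell^2.$$
Therefore $\|F_o^0-L\|\le(\sinh^21-1)^{1/2}\|L\|\le0.7\|L\|$. Applying (4.5) in each variable gives $\|IL\|\ge0.9\|L\|$. Finally,
$$\|F_o-F_o^0\|\le\mathrm E[1\wedge\delta|Z|;|Z|>1]\le\eta/\delta.$$
Hence $H\ge0.2\|L\|-\eta/\delta$, and so
$$\delta^2\ell\lesssim H+\eta.\tag{4.6}$$

*Step 2: the even part.* The mean of $F_e$ is
$$\kappa=\tfrac12\mathrm E\{G(Z)-G(Z')\}\{G(\delta Z)-G(\delta Z')\}.$$
The two factors have the same sign. Their product is always $\gtrsim\delta^2\{(1\wedge|Z|^2)-(1\wedge|Z'|^2)\}^2$. It is also $\gtrsim1\wedge\delta^2|Z|^2$ when $|Z|>1$ and $|Z'|\le1/2$. As $\mathrm P(|Z'|\le1/2)\ge1-4\varepsilon$, we conclude that
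$$\kappa\gtrsim\delta^2q+\eta.\tag{4.7}$$

Next, write $F_e=\frac12\mathrm E_Z\Delta_1\otimes\Delta_\delta$, where $\Delta_\delta=\cos\langle\cdot,\delta Z\rangle-\cos\langle\cdot,\delta Z'\rangle$. By (4.5), the contribution of $D^c$ has norm at most $8\eta$.

On $D$, decompose $\cos\langle\cdot,z\rangle=G(z)+c_z$. Since $\langle c_z,c_{z'}\rangle=G(z)G(z')(\cosh\langle z,z'\rangle-1)$,
$$[\![1_{\{|Z|\le1\}}c_{\delta Z}]\!]^4\le\delta^8\mathrm E[v^4;D]\le\delta^8\ell^2.$$
Also, $\mathrm E[\{G(\delta Z)-G(\delta Z')\}^2;D]\le\delta^4q$. By (2.5), $[\![1_D\Delta_\delta]\!]\le\delta^2(\sqrt q+2\sqrt\ell)$, and the same holds with $1$ in place of $\delta$. Another use of (2.5), followed by (4.6) and (4.7), yields
$$\|F_e\|\lesssim\delta^2(q+\ell)+\eta\lesssim\kappa+H.$$
On the other hand,
$$\kappa=\mathrm E\,IF_e+\mathrm E(1-I)F_e\le H+\sqrt{8\varepsilon}\,\|F_e\|.$$
We now fix $\varepsilon$ so small that these two inequalities imply $\kappa\lesssim H$. Then (4.6) and (4.7) give
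$$\delta^2(\ell+q)+\eta\lesssim H,\tag{4.8}$$
which proves (4.3).

*Step 3: the part linear in $g'$.* Let
$$\sigma_z=\sin\langle\cdot,z\rangle-G(z)\langle\cdot,z\rangle,\qquad \mu(g)=\mathrm E_Z[ZG(\delta Z)\sin\langle g,Z\rangle].$$
Then
$$F_o-\delta\langle\mu(g),g'\rangle=\mathrm E_Z[\sin\langle g,Z\rangle\,\sigma_{\delta Z}(g')].$$
The contribution of $\{|Z|\le1\}$ to the right side has squared norm
$$\mathrm E[W\sinh v\,\{\sinh(\delta^2v)-\delta^2v\};D]\le\delta^6\ell^2.$$
The remaining contribution has norm at most $\eta$, because $\|\sigma_z\|\le1\wedge|z|^2$. By (4.8), and (4.5) for $\Omega'$, we obtain $\delta\|1_\Omega\mu\|\lesssim H$. The Cauchy–Schwarz inequality now gives
$$\delta\,|\mathrm E\,1_\Omega(g)\langle g,\mu(g)\rangle|\lesssim\sqrt p\,H.\tag{4.9}$$

*Step 4: integration over scales.* Return to general $r\le R/2$, and define
$$\lambda(u)=\mathrm E\,1_\Omega(g)\{1-\cos\langle g,Z/u\rangle\}G(Z/R),\qquad r\le u\le R.$$
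Since $Z$ is integrable, we may differentiate under the expectation. As $\Lambda(u)\le\varepsilon$, we may apply (4.9) to $Z/u$ with $\delta=u/R$. The result is
$$u^2|\lambda'(u)|\lesssim\sqrt p\,R\,H(u,R).$$
By (4.5),
$$\mathrm E\,1_\Omega(g)(1-\cos\langle g,z\rangle)\ge1-G(z)-4\sqrt\varepsilon\,(1\wedge|z|^2)\gtrsim1\wedge|z|^2.$$
Hence $\lambda(r)\gtrsim\Lambda(r)-\Lambda(R)$, while $\lambda(R)\le\Lambda(R)$. It follows that
$$\Lambda(r)\lesssim\Lambda(R)+\sqrt p\,R\int_r^RH(u,R)\,u^{-2}du.$$
For $R/2\le u\le R$, (4.2) and (4.3) give $\Lambda(R)\le\Lambda(u)\lesssim\sqrt p\,H(u,R)$. So the first term on the right is bounded by a constant multiple of the second. Since $h(r)\le2\Lambda(r)$, (4.4) follows. $\square$

### 4.2 An upper bound for the distance variance

The constant $\varepsilon$ remains fixed from now on.

**Lemma 4.3.** *We always have $\mathcal V^2(S,S)\le1+2\int_1^\infty rT(r)^2dr$. If $\Lambda(1)=\varepsilon$, then*
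$$\mathcal V^2(S,S)\lesssim h(1)^2+\int_1^\infty rT(r)^2dr.\tag{4.10}$$

*Proof.* We have $\mathcal V(S,S)=\frac12[\![\Phi(S_1)-\Phi(S_2)]\!]^2=\frac12(\mathrm EQ^2)^{1/2}$, where
$$Q=|S_1-S_4|+|S_2-S_3|-|S_1-S_3|-|S_2-S_4|.$$
Let $A$ be an event determined by $(S_1,S_2)$, and let $A'$ be the corresponding event for $(S_3,S_4)$. Since $|Q|\le2(|Z|\wedge|Z'|)$,
$$\tfrac14\mathrm E[Q^2;A^c\cap A'^c]\le2\int_0^\infty r\,\mathrm P(|Z|>r,A^c)^2dr.$$
Thus (2.5) gives
$$\mathcal V(S,S)\le\tfrac12\big(\mathrm E[Q^2;A\cap A']\big)^{1/2}+\Big(\mathrm P(A^c)^2+2\int_1^\infty rT(r)^2dr\Big)^{1/2}.\tag{4.11}$$
Taking $A$ empty proves the first assertion. By (4.2), it also proves (4.10) when $T(1/2)\ge\varepsilon/4$.

Suppose that $T(1/2)<\varepsilon/4$. By Fubini's theorem, some closed ball $B$ of radius $1/2$ has $\mathrm P(S\notin B)\le T(1/2)$. Let $U$ have the law of $S$ given $S\in B$, and translate so that $\mathrm EU=0$.

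The law of $U-U'$ is at most twice the restriction of the law of $Z$ to the unit ball. Moreover,
$$\mathrm E(U-U')^{\otimes2}=2\mathrm EU^{\otimes2},\qquad \operatorname{Var}|U-U'|^2\ge2\operatorname{Var}|U|^2.$$
Consequently,
$$\mathrm E\langle U,U'\rangle^2\le\ell(1)^2,\qquad \operatorname{Var}|U|^2\le2q(1).\tag{4.12}$$
Also $\varepsilon=\Lambda(1)\le2\mathrm E|U|^2+2T(1/2)$, so $\mathrm E|U|^2\ge\varepsilon/4$.

Put $B_0=\{x\in B:|x|^2\ge\varepsilon/8\}$ and $A=\{S_1,S_2\in B_0\}$. Chebyshev's inequality and (4.2) show that $\mathrm P(A^c)\lesssim q(1)$. For $x,y\in B_0$,
$$\big||x-y|-(|x|^2+|y|^2)^{1/2}\big|\le4\varepsilon^{-1/2}|\langle x,y\rangle|.$$
Further, the mixed second derivative of $(a+b)^{1/2}$ is bounded for $a,b\ge\varepsilon/8$. Therefore, on $A\cap A'$,
$$|Q|\lesssim\sum_{i=1}^2\sum_{j=3}^4|\langle S_i,S_j\rangle|+\big||S_1|^2-|S_2|^2\big|\,\big||S_3|^2-|S_4|^2\big|.$$
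By independence and (4.12), $\mathrm E[Q^2;A\cap A']\lesssim\ell(1)^2+q(1)^2$. Substitution into (4.11) proves (4.10). $\square$

### 4.3 Proof of the main result

For real $N\ge1$, define
$$J_N(S)=\iint\{f(s+t)-f(s)f(t)\}^2f(s)f(t)^N\,w(ds)\,w(dt).$$

**Proposition 4.4.** *For every nondegenerate, integrable $S\in\mathbb R^p$, we have $J_N(S)\gtrsim\theta(N,p)\,\mathcal V^2(S,S)$.*

*Proof.* Write $J=J_N(S)$ and $V=\mathcal V(S,S)>0$. The function $\Lambda$ is continuous and decreases to zero, so there is a least $b\ge V/2$ with $\Lambda(b)\le\varepsilon$. Both $J$ and $V^2$ are homogeneous of degree two in $S$, and we rescale so that $b=1$.

Then $V\le2$, and either $V=2$ or $\Lambda(1)=\varepsilon$. In both cases (4.10) holds, since for $V=2$ it follows from the first assertion of Lemma 4.3.

Let $R_0$ be the least number satisfying $R_0\ge2\sqrt N$ and $N\Lambda(R_0)\le\varepsilon$. Put $M_r(x)=\mathrm E(1\wedge\langle x,Z\rangle^2/r^2)$, and define
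$$\Omega=\{x:M_1(x)\le1/4\},\qquad \Omega'=\{x:NM_{R_0}(x)\le1/4\}.$$
Jensen's inequality gives $\mathrm EM_r(g)\le\Lambda(r)$. By Markov's inequality, these sets satisfy the hypothesis of Lemma 4.2.

Since $1-f(x/r)\le2M_r(x)$, we have $f(x/r)\ge1/2$ for $x\in\Omega$ and $r\ge1$. Likewise, $f(x/R)^N\ge(1-1/(2N))^N\ge1/2$ for $x\in\Omega'$ and $R\ge R_0$. By (2.3),
$$\int_{R_0}^\infty\int_1^RH(u,R)^2\,du\,dR\lesssim J.\tag{4.13}$$

If $R\ge R_0$ and $R/2\le u\le R$, then (4.2) and (4.3) give $T(R)\lesssim H(u,R)$. Hence
$$\int_{R_0}^\infty RT(R)^2dR\lesssim J.\tag{4.14}$$

By (4.13), some $R\in[2R_0,3R_0]$ satisfies $\int_1^RH(u,R)^2du\lesssim J/R_0$. Let $1\le r\le R_0$. Using (4.1) and (4.3) for $u\in[r,2r]$, we find that $h(r)^2\lesssim JR_0^3/r^5$. Using (4.4) and the Cauchy–Schwarz inequality, we find that $h(r)^2\lesssim pJR_0/r^3$. With $d_0=\min(p,R_0^2)$, these combine to give
$$h(r)^2\lesssim JR_0\,r^{-3}\min(d_0,R_0^2/r^2),\qquad1\le r\le R_0.\tag{4.15}$$
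Insert (4.14) and (4.15) into (4.10), using $T\lesssim h$. The result is
$$V^2\lesssim JR_0d_0.\tag{4.16}$$

If $R_0=2\sqrt N$, the proposition follows, because
$$\sqrt N\min(p,N)\le N^{2/3}\min(p,N)^{5/6}.$$

Otherwise $N\Lambda(R_0)=\varepsilon$, and so
$$\frac{\varepsilon R_0^2}{N}=\mathrm E(|Z|\wedge R_0)^2=\Lambda(1)+2\int_1^{R_0}rT(r)\,dr.$$
The term $\Lambda(1)$ is at most one quarter of the left side. By (4.15),
$$\frac{R_0^2}N\lesssim(JR_0)^{1/2}\int_0^\infty r^{-1/2}\min(\sqrt{d_0},R_0/r)\,dr=4J^{1/2}R_0d_0^{1/4}.$$
As $V\le2$, we deduce that
$$V^2\lesssim JN^2\sqrt{d_0}/R_0^2.\tag{4.17}$$

If $p\le N$, then $d_0=p$. The geometric mean of (4.16) and (4.17), with weights $2/3$ and $1/3$, gives $V^2\lesssim JN^{2/3}p^{5/6}$. If $p>N$, then (4.17) gives $V^2\lesssim JN^2/R_0\le JN^{3/2}$. In each case this is the required bound. $\square$

*Proof of Theorem 4.1.* By (2.2), conditional expectation given $Y$ has norm at most $\rho$ on the centered square-integrable functions of $X$. Its tensor square therefore has norm at most $\rho^2$. The kernel $K_X$ is centered in each variable, so (2.4) yields $\mathcal V^2(X,Y)\le\rho^2\mathcal V(X,X)\mathcal V(Y,Y)$. Thus $\mathcal R\le\rho$.

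For complex $a,b$ in the unit disk and integers $j\ge k$,
$$\big||a|^{2j}-|b|^{2j}\big|\le(2j/k)\,|a^k-b^k|.$$
Apply this in (2.1) with $a=\psi(s+t)$ and $b=\psi(s)\psi(t)$, first for $j=m$ and then for $j=n$. Since $|\psi|\le1$, we obtain
$$\mathcal V^2(X,Y)\ge\frac{k^2}{4m^2}J_{n/m}(X),\qquad \mathcal V^2(X,Y)\ge\frac{k^2}{4n^2}J_1(Y).$$
Multiplying these inequalities and using Proposition 4.4, with $\theta(1,p)=1$, gives
$$\mathcal R^4(X,Y)\gtrsim\rho^4\,\theta(n/m,p).$$
Corollary 5.2 and Proposition 5.3 below show that both bounds are sharp in the stated sense. $\square$

**Remark 4.5.** The bounds depend only on the ratios of $k,m,n$. They therefore apply to the increments of a nondegenerate, integrable Lévy process over intervals of rational lengths $m\le n$ with rational overlap $k>0$. They extend to real lengths by continuity. Indeed, such a process is continuous in $L^1$, and $\mathcal V$ is continuous under $L^1$ convergence because $\|\Phi(x)-\Phi(y)\|^2=2|x-y|$.

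## 5. Examples

We now construct the extremal distributions, using only normal, gamma, and Poisson variables. We then show that the rate $n^{-2/3}$ arises, up to a logarithm, for one fixed stable law.

If $\psi=e^{-\Psi_0}$ with $\operatorname{Re}\Psi_0\ge0$, then (2.1) implies
$$|\psi_{X,Y}(s,t)-\psi_X(s)\psi_Y(t)|\le k\,|\Psi_0(s)+\Psi_0(t)-\Psi_0(s+t)|\,|\psi(t)|^{n-k}.\tag{5.1}$$

### 5.1 Rare Poisson jumps

Fix $x>0$ and a unit vector $\mathbf e$. Add to each summand an independent copy of $b\zeta\mathbf e$, where $\zeta$ is Poisson with mean $x/(2b)$. Denote the resulting sums by $X_b$ and $Y_b$.

**Proposition 5.1.** *For every integrable $\xi$, possibly degenerate,*
$$\max\{\mathcal V(X,Y),kx\}\le\liminf_{b\to\infty}\mathcal V(X_b,Y_b)\le\limsup_{b\to\infty}\mathcal V(X_b,Y_b)\le\mathcal V(X,Y)+kx.$$

*Proof.* Let $\chi(s)=e^{i\langle s,\mathbf e\rangle}-1$. Then $\int|\chi|^2dw=2$ and $\chi(s+t)-\chi(s)-\chi(t)=\chi(s)\chi(t)$. By (5.1) and (2.3), the added pair of sums has distance covariance at most $kx$. Distance covariance is subadditive over independent pairs [15, Theorem 3], which proves the upper bound.

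Let $C_b=\psi_{X_b,Y_b}-\psi_{X_b}\psi_{Y_b}$. The added terms tend to zero in probability, so Fatou's lemma gives the lower bound $\mathcal V(X,Y)$.

At the point $s/b$, the characteristic function of a new summand equals
$$1+b^{-1}\{i\langle s,\mathrm E\xi\rangle+x\chi(s)/2\}+o(b^{-1}).$$
By (2.1), $bC_b(s/b,t/b)\to kx\chi(s)\chi(t)/2$. By (2.3), the function on the left has norm $\mathcal V(X_b,Y_b)$ in $L^2(w\otimes w)$. A second use of Fatou's lemma gives the lower bound $kx$. $\square$

The proposition also applies to the distance variances, on replacing $(k,m,n)$ by $(m,m,m)$ or $(n,n,n)$. When $\xi=0$, the three limits are $kx$, $mx$, and $nx$. This proves the following.

**Corollary 5.2.** *For Poisson summands whose mean tends to zero, $\mathcal R(X,Y)\to\rho$.*

### 5.2 Normal mixtures with Poisson and gamma variances

The next construction combines jumps on three scales. The smallest jumps keep $\mathcal V(X,X)$ from being small. The intermediate jumps accumulate in $Y$ and conceal its dependence on $X$. The largest jumps, which are very rare, enlarge $\mathcal V(Y,Y)$ while at most doubling $\mathcal V(X,Y)$.

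**Proposition 5.3.** *For all $p,k,m,n$, there is a nondegenerate, infinitely divisible $\xi\in\mathbb R^p$, with moments of all orders, such that $\mathcal R(X,Y)\lesssim\rho\,\theta(n/m,p)^{1/4}$.*

*Proof.* Put $N=n/m$. Since $\mathcal R\le\rho$, we may assume that $N\ge2$. Let
$$d=\min(p,\lfloor N\rfloor),\qquad M=(N/d)^{2/3}\ge1.$$
By (2.4), $\mathcal V$ depends only on distances, so we may work in $\mathbb R^d$. In polar coordinates, $w$ is then the product of $a_d\,r^{-2}dr$ and the uniform probability on the sphere, for some $a_d>0$.

Let $\nu$ be the sum of a unit mass at $1$ and the measure $(2d/N)\tau^{-1}e^{-\tau/M^2}d\tau$ on $(0,\infty)$. Define
$$\Psi(s)=\int\{1-G(\sqrt\tau s)\}\,\nu(d\tau)=1-G(s)+\frac{2d}N\log\Big(1+\frac{M^2|s|^2}2\Big).$$
We begin with $\psi=e^{-\Psi/m}$. This is the characteristic function of an isotropic normal vector whose variance is the sum of independent Poisson and gamma variables. Set
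$$\Xi(s,t)=\Psi(s)+\Psi(t)-\Psi(s+t)=\int\Xi_1(\sqrt\tau s,\sqrt\tau t)\,\nu(d\tau),$$
where
$$\begin{aligned}\Xi_1(s,t)&=1-G(s)-G(t)+G(s+t)\\&=\{1-G(s)\}\{1-G(t)\}+G(s)G(t)(e^{-\langle s,t\rangle}-1).\end{aligned}$$

We first bound $\mathcal V(X,Y)$ from above. For $|t|\le1$, the second expression gives
$$|\Xi_1|\le(1\wedge|s|^2)|t|^2+|\langle s,t\rangle|e^{|s|}G(s).$$
For $|t|>1$, the first expression gives $|\Xi_1|\le2(1\wedge|s|)$. The spherical average of $\langle s,t\rangle^2$ is $|s|^2|t|^2/d$. Hence, for all $t$,
$$\int\Xi_1(s,t)^2w(ds)\lesssim a_d(|t|^4+|t|^2/d).$$
By (2.3) and Minkowski's inequality,
$$\Big(a_d^{-1}\int\Xi(s,t)^2w(ds)\Big)^{1/2}\lesssim\int\Big(\tau^{5/4}|t|^2+\frac{\tau^{3/4}|t|}{\sqrt d}\Big)\nu(d\tau)\lesssim M|t|^2+\frac{|t|}{\sqrt d},$$
where we used $d/N=M^{-3/2}$. Since $2(n-k)/m\ge N$,
$$|\psi(t)|^{2(n-k)}\le(1+M^2|t|^2/2)^{-2d}\le(1+dM^2|t|^2/2)^{-2}.$$
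Therefore (5.1) yields
$$\mathcal V^2(X,Y)\lesssim\frac{k^2a_d^2}{m^2}\int_0^\infty\frac{M^2r^2+1/d}{(1+dM^2r^2/2)^2}\,dr\asymp\frac{k^2a_d^2}{m^2Md^{3/2}}\asymp\frac{k^2a_d^2}{m^2}\,\theta(N,p).\tag{5.2}$$

Next we bound $\mathcal V(X,X)$ from below. The set on which $|s|,|t|\in[1,2]$ and $\langle s,t\rangle\le0$ has $w\otimes w$ measure $a_d^2/8$. On that set the integrand defining $\Xi$ is nonnegative, so $\Xi\ge\Xi_1\ge(1-e^{-1/2})^2$. Both $\Psi(s)$ and $\Psi(t)$ are there at most $1+2M^{-3/2}\log(1+2M^2)\lesssim1$. Since
$$\psi_X(s+t)-\psi_X(s)\psi_X(t)=e^{-\Psi(s)-\Psi(t)}(e^{\Xi(s,t)}-1),$$
we obtain $\mathcal V(X,X)\gtrsim a_d$.

Finally, apply Proposition 5.1 with $x=\mathcal V(X,Y)/k>0$. Together with (5.2), it gives
$$\limsup_{b\to\infty}\mathcal R^2(X_b,Y_b)\le\frac{4\mathcal V^2(X,Y)}{\mathcal V(X,X)\,nx}=\frac{4k}{n}\,\frac{\mathcal V(X,Y)}{\mathcal V(X,X)}\lesssim\rho^2\,\theta(N,p)^{1/2}.$$
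Any sufficiently large $b$ provides the required summand. $\square$

### 5.3 The symmetric stable distributions

**Proposition 5.4.** *Let $p=1$ and $\psi(s)=e^{-|s|^\beta}$, where $1<\beta<2$. For $n\ge2$, with constants depending only on $\beta$,*
$$\mathcal R(\xi_1,\xi_1+\cdots+\xi_n)\asymp\begin{cases}n^{-1/\beta},&3/2<\beta<2,\\ n^{-2/3}(\log n)^{1/2},&\beta=3/2,\\ n^{-1+1/(2\beta)},&1<\beta<3/2.\end{cases}$$

*Proof.* Constants in this proof may depend on $\beta$. Take $k=m=1$, and put
$$\Theta(t)=\int\{\psi(s+t)-\psi(s)\psi(t)\}^2w(ds).$$
By (2.1), $\mathcal V^2(X,Y)=\int\Theta(t)e^{-2(n-1)|t|^\beta}w(dt)$.

The function $\{(1+u)^\beta-1-|u|^\beta\}/u$ extends to a positive continuous function on $[-1,1]$. Thus, for $|s|,|t|\le1$,
$$|\psi(s+t)-\psi(s)\psi(t)|\asymp\min(|s|,|t|)\max(|s|,|t|)^{\beta-1}.$$
For $|s|>1$, the left side is $\lesssim|t|$, because $\psi$ is Lipschitz. It follows that
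$$\Theta(t)\asymp t^2\int_{|t|}^1s^{2\beta-4}ds,\qquad0<|t|\le1/2.$$
In the three cases, this has order $t^2$, $t^2\log(1/|t|)$, and $|t|^{2\beta-1}$.

Since $\int\Theta\,dw<\infty$, the region $|t|>1/2$ contributes an exponentially small amount. So $\mathcal V^2(X,Y)$ has order $n^{-1/\beta}$, $n^{-2/3}\log n$, and $n^{-2+2/\beta}$, respectively. The result follows from $\mathcal V(Y,Y)=n^{1/\beta}\mathcal V(X,X)$. $\square$

## 6. Summary and conclusions

For sums with random elements in common, we have determined the supremum of the distance correlation exactly and the infimum up to absolute constants, for all lengths, overlaps, and dimensions. When the sums have equal length, the distance correlation is always comparable to the maximal correlation, just as it is for the classical Lancaster distributions. When the lengths differ, the two coefficients can separate by a power of $m/n$. That power is $1/6$ in fixed dimension and reaches $3/8$ once $p\ge n/m$. Among the symmetric stable laws with finite mean, the separation is greatest at index $3/2$.

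Our argument does not give useful numerical constants. In particular, we have not determined the best constant $c>0$ in the inequality $\mathcal R(X,Y)\ge c\,k/n$ for sums of equal length.
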